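# Products of three resolvents in arbitrary order need not converge weakly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterations that seek a common zero of finitely many maximal monotone operators by applying their resolvents in an arbitrary order, each infinitely often. In every infinite-dimensional real Hilbert space we construct three Lipschitz gradients of convex functions, with a unique common zero, for which such an iteration does not converge weakly. The resolvent parameters $r_n$ and relaxation parameters $\beta_n$ may be prescribed, subject to $\sum(1-\beta_n)\min\{1,r_n\}=\infty$. With four operators, a hyperplane can strictly separate the whole orbit from the solution. As applications, we obtain the same two phenomena for projections onto four and five closed convex sets, respectively. Thus the weak convergence theorem of Amemiya and Ando does not extend to convex sets. None of these four numbers can be lowered, provided, for resolvents, that $\inf r_n>0$ and $\sup\beta_n<1$.

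## 1. Introduction

Variational inequalities, monotone inclusions and fixed point problems often have to be solved simultaneously. The usual methods treat one constraint at a time, by means of its resolvent or its metric projection. A basic question is whether their convergence depends on the order in which the constraints are visited.

Let $H$ be a real Hilbert space. Jung [12] considered a continuous monotone mapping $A$, a maximal monotone operator $B$ and a continuous pseudocontractive mapping $T$, with resolvents $A_r$, $J_r^B$ and $T_r$. Under suitable conditions he proved that the viscosity scheme

$$y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}J^B_{r_n}A_{r_n}y_n \tag{1.1}$$

converges strongly to a point of $Fix(T)\cap VI(C,A)\cap B^{-1}0$. The central step is that weak cluster points solve all three problems. It uses the fact that every iteration calls all three resolvents, and it also gives weak convergence when $\alpha_n\equiv0$.

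We ask what remains of this step when the order is free. Let $B_0,\dots,B_{m-1}$ be maximal monotone operators with a common zero, and consider

$$x_{n+1}=\beta_nx_n+(1-\beta_n)(I+r_nB_{i_n})^{-1}x_n,\qquad n\ge1. \tag{1.2}$$

Here $\{i_n\}$ is an *order*, that is, a sequence in $\{0,\dots,m-1\}$ that takes each value infinitely often. For normal cones and $\beta_n\equiv0$, (1.2) becomes the method of successive projections

$$x_{n+1}=P_{K_{i_n}}x_n. \tag{1.3}$$

For closed subspaces $K_i$, Amemiya and Ando [1] proved in 1965 that (1.3) converges weakly in every order. Norm convergence can fail; see Paszkiewicz [16] for five subspaces and [13, 14] for three. For convex sets, the cyclic order gives weak convergence [8], but not norm convergence [11]. For the failure of norm convergence with one resolvent, see [4] and the recent paper [5]. All of these counterexamples converge weakly.

For nonlinear mappings in arbitrary order, weak convergence itself is in question. This problem was studied by Bruck [9] and by Dye and Reich [10]. Weak convergence is known for two mappings and for three projections, and also when the sets have a common weak internal point [10]. For results under regularity assumptions, see [2]. Borodin and Kopecká [6] examined the possible weak cluster points of (1.3) and recorded the general problem as open. We know of no earlier counterexample.

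In this paper we answer the question in the negative and determine the exact thresholds. If $\dim H=\infty$, $\inf r_n>0$ and $\sup\beta_n<1$, the situation is as follows.

| | Resolvents | Projections |
|---|---|---|
| The orbit always converges weakly to a solution | $m\le2$ | $m\le3$ |
| One weak cluster point is always a solution, but weak convergence can fail | $m=3$ | $m=4$ |
| It can happen that no weak cluster point is a solution | $m\ge4$ | $m\ge5$ |

Thus the three-operator problem of [12] is the smallest one in which the order can destroy weak convergence. Our contribution is the counterexamples. The positive statements use arguments of the kind found in [6, 10], and we prove them to establish sharpness.

## 2. Preliminaries and lemmas

Weak convergence is denoted by $\rightharpoonup$. We use the following standard facts [3].

- The resolvent $J_r^B=(I+rB)^{-1}$ of a maximal monotone operator is firmly nonexpansive. Its fixed point set is the closed convex set $B^{-1}0$.
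- If $u_n\in Bx_n$, $x_n\rightharpoonup x$ and $u_n\to0$, then $0\in Bx$.
- For a nonempty closed convex set $C$, the convex function $\frac12\operatorname{dist}(\cdot,C)^2$ has the nonexpansive gradient $I-P_C$.

In the rest of this section $\dim H=\infty$. The parameters $r_n>0$ and $\beta_n\in[0,1)$ are given, and they satisfy

$$\sum_{n=1}^\infty(1-\beta_n)\min\{1,r_n\}=\infty. \tag{2.1}$$

We first reduce the construction of operators to a system of inequalities.

**Definition 2.1.** An *$m$-chain* is a sequence of *steps* $(v_j,w_j,c_j)$, $j\ge1$. The points $v_j,w_j$ lie in the closed unit ball of $H$, and the *colors* $c_j$ take each value in $\{0,\dots,m-1\}$ infinitely often. With $d_j=w_j-v_j$, we require:

- (a) $\langle d_j,w_j\rangle=0$;
- (b) $\langle d_j,v_l\rangle\ge0$ and $\langle d_j,w_l\rangle\ge0$ whenever $l>j$ and $c_l=c_j$;
- (c) the *defect* $D=\sum_j\|w_j-v_{j+1}\|$ is finite;
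- (d) if $x\in H$ and $\langle d_j,x\rangle\ge0$ for all large $j$, then $\limsup_j\langle v_j,x\rangle\le0$.

The next lemma lets one resolvent imitate infinitely many projections on widely separated time scales. The same principle is used for subspaces in [14, 16].

**Lemma 2.2.** *Let an $m$-chain with defect $D$ and a number $\delta>0$ be given. There are nonempty closed convex sets $C_j$, numbers $\varepsilon_j>0$ with $\sum\varepsilon_j\le1$, and integers $1=n_1<n_2<\cdots$ with the following properties. Put*

$$f_i=\frac12\sum_{j:\,c_j=i}\varepsilon_j\operatorname{dist}(\cdot,C_j)^2,\qquad B_i=\nabla f_i=\sum_{j:\,c_j=i}\varepsilon_j(I-P_{C_j}), \tag{2.2}$$

*and generate $\{x_n\}$ by (1.2), with $x_1=v_1$ and $i_n=c_j$ for $n_j\le n<n_{j+1}$. Then:*

- (i) *$\bigcap_iB_i^{-1}0=\{0\}$;*
- (ii) *there are points $\xi_n\in[v_j,w_j]$, $n_j\le n<n_{j+1}$, such that $\xi_{n_j}=v_j$ and $\|x_n-\xi_n\|\le D+\delta$ for all $n$;*
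- (iii) *the arithmetic mean of $\xi_1,\dots,\xi_{n_{j+1}-1}$ lies within $1/j$ of $w_j$.*

*Proof.* Let $C_j$ be the closed convex hull of $0$, $w_j$ and all $v_l,w_l$ with $l>j$ and $c_l=c_j$. By (a) and (b), $\langle d_j,x\rangle\ge0=\langle d_j,w_j\rangle$ for $x\in C_j$. Hence

$$P_{C_j}(w_j-td_j)=w_j,\qquad t\ge0. \tag{2.3}$$

The common zeros of the $B_i$ are the points of $\bigcap_jC_j$. If $x$ is such a point, then $\langle d_j,x\rangle\ge0$ for all $j$, and

$$\|x\|^2\le\sup_{l\ge j}\max\{0,\langle v_l,x\rangle,\langle w_l,x\rangle\}.$$

The right side tends to $0$ by (c) and (d). This proves (i) for any choice of the $\varepsilon_j$.

Put $\varepsilon_1=1/2$. Given $\varepsilon_j$ and $n_j$, define $t_{j,n}$ for $n\ge n_j$ by

$$t_{j,n_j}=1,\qquad t_{j,n+1}=t_{j,n}\Big(\beta_n+\frac{1-\beta_n}{1+r_n\varepsilon_j}\Big).$$

Since $r\varepsilon_j/(1+r\varepsilon_j)\ge\frac12\varepsilon_j\min\{1,r\}$, condition (2.1) gives $t_{j,n}\to0$ as $n\to\infty$. We set $\xi_n=w_j-t_{j,n}d_j$ for $n_j\le n<n_{j+1}$, where $n_{j+1}>n_j$ is so large that (iii) holds and $t_{j,n_{j+1}}\le\delta2^{-j-1}$. Then we choose $0<\varepsilon_{j+1}\le\varepsilon_j/2$ with

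$$2\varepsilon_{j+1}\sum_{n_j\le n<n_{j+1}}r_n\le\delta2^{-j-1}. \tag{2.4}$$

Let $B=B_{c_j}$ and $t\in[0,1]$, and put

$$x=w_j-td_j,\qquad x'=w_j-\frac{t}{1+r\varepsilon_j}d_j .$$

In the sum defining $Bx'$, the terms of index less than $j$ vanish, because the corresponding sets contain $[v_j,w_j]$. The terms of index greater than $j$ have total norm at most $2\varepsilon_{j+1}$, because the sets contain $0$ and $\|x'\|\le1$. By (2.3), therefore, $\|x'+rBx'-x\|\le2r\varepsilon_{j+1}$. Consequently

$$\|J_r^Bx-x'\|\le2r\varepsilon_{j+1}.$$

Thus the points $w_j-t_{j,n}d_j$ satisfy (1.2) on the $j$th block up to errors whose sum is bounded by (2.4). Since $\|d_j\|\le1$ by (a), passing from the end of this block to $v_{j+1}$ adds an error of at most $\delta2^{-j-1}+\|w_j-v_{j+1}\|$. The mappings in (1.2) are nonexpansive, so summing the errors gives (ii). ∎

Fix an orthonormal sequence $\{e_k\}_{k\ge1}$, infinite-dimensional closed subspaces $Z_1,Z_2,\dots$ and two-dimensional subspaces $\Pi_1,\Pi_2,\dots$ of $H$, all mutually orthogonal. Fix unit vectors $z_k\in Z_k$.

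The following lemma is the geometric core of the paper. Its paths share longer and longer initial parts, and they end near mutually orthogonal directions. Yet no edge decreases the inner product with a point on an edge of the same color, on its own path or on a later one.

**Lemma 2.3.** *Let $0<\eta<1/5$. There are finite sequences $\Gamma_k=(y^k_{-1},y^k_0,\dots,y^k_{L_k})$ in $H$, $k\ge1$, with $y^k_{-1}=0$, whose edges $\Delta^k_n=y^k_{n+1}-y^k_n$ satisfy:*

- (i) *$\langle\Delta^k_n,y^{k'}_{n'}\rangle\ge0$ whenever $k\le k'$ and $n'\equiv n$ or $n'\equiv n+1\pmod 3$;*
- (ii) *$\Gamma_k$ is orthogonal to $Z_l$ for $l\ne k+1$, and the component of $\Delta_n^k$ in $Z_{k+1}$ is a nonnegative multiple of $z_{k+1}$;*
- (iii) *$\langle y_n^k,e_1\rangle\ge0$ for all $n$, and $\langle y^k_0,e_1\rangle=1$;*
- (iv) *$y^k_{L_k}=\mu_kz_{k+1}+o_k$, where $1\le\mu_k\le1+2\eta$, $o_k\perp z_{k+1}$ and $\|o_k\|\le2\eta2^{-k}$.*

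*Proof.* The construction takes four steps.

**Step 1. A tree of polygonal arcs.** Put $g_k=\eta\sum_{l>k}2^{-l}e_l$, so that $\|g_k\|\le\eta2^{-k}$. Choose integers $M_k\ge2$ such that $\varphi_k=\pi/(2M_k)$ satisfies

$$(\cos\varphi_k)^{-M_k}\le1+\eta2^{-k-1}.$$

For $0\le j\le M_k$ let $\theta_{k,j}=1-2^{-k}+2^{-k-1}j/M_k$, and note that $\theta_{k,M_k}=\theta_{k+1,0}$. Define

$$\rho_1=1,\qquad\rho_{k+1}=\rho_k(\cos\varphi_k)^{-M_k}+\theta_{k+1,0}\,\eta2^{-k-1}.$$

As long as $\rho_k\le2$, we have $0\le\rho_{k+1}-\rho_k\le\frac32\eta2^{-k}$. Hence $1\le\rho_k\le1+2\eta$ for all $k$. For $\omega\in\{e_{k+1},z_{k+1}\}$ put

$$b_{k,j}(\omega)=\rho_k(\cos\varphi_k)^{-j}\big(\cos(j\varphi_k)e_k+\sin(j\varphi_k)\omega\big)+\theta_{k,j}g_k,\qquad0\le j\le M_k.$$

These points have norm at most $2$, and their coordinates along all $e_l$ and $z_l$ are nonnegative. They are the vertices of two polygonal arcs of *level* $k$: the *main arc*, with $\omega=e_{k+1}$, and the *exit arc*, with $\omega=z_{k+1}$. Both start at the same point $b_{k,0}$. By the definition of $\rho_{k+1}$, the main arc ends at $b_{k+1,0}$.

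Number the sides of all these arcs $1,2,3,\dots$, level by level. Within a level, list the main sides first and then the exit sides, each in their natural order. Let side $0$ be $[0,b_{1,0}]$. Write side $s$ as $[p_s,p_s+u_s]$.

**Step 2. Each side points towards later sides.** Call a pair $(s,s')$ with $0\le s\le s'$ and $s'\ge1$ *good*, unless $s$ is a main side and $s'$ is an exit side of the same level. We claim that

$$\langle u_s,b\rangle>0\quad\text{if $(s,s')$ is good and $b$ lies on side $s'$.} \tag{2.5}$$

Every such $b$ has $\langle g_k,b\rangle>0$ for all $k$. Since $u_0=e_1+g_1/2$, the claim holds for $s=0$.

If side $s$ joins $b_{k,j}(\omega)$ to $b_{k,j+1}(\omega)$, then $u_s$ is a combination, with positive coefficients, of $g_k$ and

$$u'=-\sin(j\varphi_k)e_k+\cos(j\varphi_k)\omega .$$

It is enough to check that $\langle u',b\rangle\ge0$ at the endpoints of side $s'$. For $b=b_{k,l}(\omega)$ with $l\ge j$, this follows from $\sin((l-j)\varphi_k)\ge0$ and $\langle u',g_k\rangle\ge0$. For a point $b$ of higher level, it follows from $b\perp e_k$ and $\langle\omega,b\rangle\ge0$. This proves (2.5).

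For each $s'$ there are only finitely many good pairs $(s,s')$. So there is a nonincreasing sequence $\{\kappa_s\}_{s\ge1}$ in $(0,\eta^2]$ such that the inner product in (2.5) is at least $\kappa_{s'}$.

**Step 3. Winding around triangles.** Put $N_0=1$. For $s=1,2,\dots$ define $R_s>0$ by $R_s^2=\kappa_s/(2^{s+2}N_{s-1})$. Then choose a multiple $N_s\ge N_{s-1}$ of $3$ so large that

$$a_s:=\frac{18}{R_sN_s}\quad\text{satisfies}\quad a_s\le R_s\ \text{ and }\ a_s^2\le\frac{\kappa_s}{2N_s}. \tag{2.6}$$

The monotonicity of $\{\kappa_s\}$ and $\{N_s\}$ gives

$$\sum_{l\ge s}R_l^2\le\frac{\kappa_s}{2^{s+1}N_{s-1}}\le\frac{\kappa_s}{4N_{s-1}},\qquad s\ge1. \tag{2.7}$$

In $\Pi_s$ choose unit vectors $\nu^s_0,\nu^s_1,\nu^s_2$ with sum zero. Reading lower indices modulo $3$, put

$$\sigma^s_0=0,\quad\sigma^s_1=\nu^s_0,\quad\sigma^s_2=\nu^s_0+\nu^s_1,\qquad\tau^s_n=\nu^s_{n-1}+\nu^s_n .$$

All these vectors have norm at most $1$, and

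$$\sigma^s_{n+1}-\sigma^s_n=\nu^s_n,\qquad\langle\nu^s_n,\tau^s_n\rangle=\langle\nu^s_n,\tau^s_{n+1}\rangle=\tfrac12 . \tag{2.8}$$

The *vertices over side* $s\ge1$ are

$$y(s,n)=p_s+\frac n{N_s}u_s+a_s\sigma^s_n+\sum_{l>s}R_l\tau^l_n,\qquad0\le n\le N_s.$$

The sequence $\Gamma_k$ starts at $0$. It then follows the main arcs of levels $1,\dots,k-1$ and the exit arc of level $k$, listing $y(s,0),\dots,y(s,N_s-1)$ for each side $s$. It ends with $y(s,N_s)$ for the last side. Since $3$ divides each $N_s$, the position of $y(s,n)$ in $\Gamma_k$ is congruent to $n$ modulo $3$.

Properties (ii) and (iii) follow directly from the definitions. For (iv), take $\mu_k=\rho_k(\cos\varphi_k)^{-M_k}$. The last side of $\Gamma_k$ has number at least $4k$. Hence (2.7) and $\|g_k\|\le\eta2^{-k}$ give the bound on $o_k$.

**Step 4. Proof of (i).** Let $\Delta$ be the edge of $\Gamma_k$ that starts at $y(s,n)$. Its components are:

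- $u_s/N_s$ orthogonal to all the planes $\Pi_l$;
- $0$ in $\Pi_l$ for $l<s$;
- $a_s\nu^s_n$ in $\Pi_s$;
- a vector of norm at most $2R_l$ in $\Pi_l$ for $l>s$.

This includes the case $n=N_s-1$, because $\sigma_0^s=0$. The first edge of $\Gamma_k$ has the same form with $s=0$ and no term $a_s\nu_n^s$.

Let $y$ be a vertex of $\Gamma_{k'}$ as in (i). We may assume $y\neq 0$, so $y$ lies over a side $s'\ge1$. Its component in $\Pi_l$ has norm at most $R_l$, and vanishes for $l<s'$.

If $s'<s$, the plane $\Pi_s$ contributes $a_sR_s/2=9/N_s$, by (2.6) and (2.8). Since $\|u_s\|\le4$, (2.7) gives

$$\langle\Delta,y\rangle\ge-\frac8{N_s}+\frac9{N_s}-2\sum_{l>s}R_l^2\ge\frac1{N_s}-\frac{\kappa_{s+1}}{2N_s}\ge0 .$$

If $s'=s$, then (2.5)–(2.7) give

$$\langle\Delta,y\rangle\ge\frac{\kappa_s}{N_s}-a_s^2-2\sum_{l>s}R_l^2\ge\frac{\kappa_s}{N_s}-\frac{\kappa_s}{2N_s}-\frac{\kappa_{s+1}}{2N_s}\ge0 .$$

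Finally, let $s'>s$. The main sides used by $\Gamma_k$ have level less than $k$, while the exit sides used by $\Gamma_{k'}$ have level $k'\ge k$. So $(s,s')$ is good, and

$$\langle\Delta,y\rangle\ge\frac{\kappa_{s'}}{N_s}-2\sum_{l\ge s'}R_l^2\ge\frac{\kappa_{s'}}{N_s}-\frac{\kappa_{s'}}{2N_{s'-1}}\ge0 .\qquad∎$$

The norm increases along $\Gamma_k$, whereas it cannot increase in a step of a chain. We compensate by using up a component in $Z_k$. The end point of $\Gamma_k$ then supplies this component for the next path.

**Lemma 2.4.** *For every $\delta\in(0,1)$ there is a $3$-chain with defect at most $\delta$, divided into consecutive finite rounds $k=1,2,\dots$, such that:*

- (i) *round $k$ starts at $z_k$, and $\langle d_j,z_k\rangle\ge0$ for every step $j$ of an earlier round;*
- (ii) *round $k$ contains consecutive steps $j_k-1$ and $j_k$, of colors $2$ and $0$, with $w_{j_k-1}=v_{j_k}$ and $\langle v_{j_k},e_1\rangle\ge1-\delta$;*
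- (iii) *$\langle v_j,e_1\rangle\ge0$ and $\langle w_j,e_1\rangle\ge0$ for all $j$.*

*Proof.* Apply Lemma 2.3 with $\eta=\delta/5$.

**Step 1. One edge.** Fix $k$ and omit it from the notation. For an edge $\Delta=\Delta_n$ put $y(t)=y_n+t\Delta$. Lemma 2.3(i) gives $\langle\Delta,y(t)\rangle\ge0$ on $[0,1]$. For $\zeta>0$ and an integer $Q\ge1$, define

$$h_Q=\zeta,\qquad h_{l-1}=h_l+\frac{\langle\Delta,y(l/Q)\rangle}{Qh_l},\qquad l=Q,\dots,1.$$

Consider the following points of $H\times\mathbb R$:

$$(y_n,h_0),\ (y(1/Q),h_1),\ \dots,\ (y_{n+1},h_Q),\ (y_{n+1},0). \tag{2.9}$$

Each difference of consecutive points has the form $(p\Delta,-p')$ with $p,p'\ge0$, and it is orthogonal to the later of the two points. By Pythagoras' theorem, $\gamma_n:=h_0>0$ satisfies

$$0\le\gamma_n^2+\|y_n\|^2-\|y_{n+1}\|^2\le\zeta^2+\frac{\|\Delta\|^2+\zeta^{-2}\langle\Delta,y_{n+1}\rangle^2}{Q}.$$

Choose $\zeta$ small and then $Q$ large, and sum over the edges of $\Gamma_k$. In this way we arrange that $\lambda_k:=(\sum_n\gamma_n^2)^{1/2}$ satisfies

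$$\|y_{L_k}\|\le\lambda_k\le\|y_{L_k}\|+\eta2^{-k}. \tag{2.10}$$

**Step 2. One round.** Choose orthonormal vectors $z_{k,n}\in Z_k$, $-1\le n<L_k$, with $\sum_n\gamma_nz_{k,n}=\lambda_kz_k$. Replace each point $(y,h)$ of (2.9) by

$$\lambda_k^{-1}\Big(y+hz_{k,n}+\sum_{l>n}\gamma_lz_{k,l}\Big). \tag{2.11}$$

Consecutive points are the steps *over the edge* $\Delta_n$, and they receive the color $n\bmod3$. Round $k$ consists of these steps for $n=-1,\dots,L_k-1$.

Since $\Gamma_k\perp Z_k$, condition (a) holds. The round leads without jumps from $z_k$ to $y_{L_k}/\lambda_k$, and by (a) it stays in the unit ball. Lemma 2.3(iv) and (2.10) give

$$1\le\mu_k\le\lambda_k\le\mu_k+3\eta2^{-k}\le1+4\eta,\qquad\|y_{L_k}/\lambda_k-z_{k+1}\|\le5\eta2^{-k}.$$

So the rounds, placed one after another, have defect at most $5\eta=\delta$.

Let $j_k$ be the first step over $\Delta^k_0$. Then $\langle v_{j_k},e_1\rangle=1/\lambda_k\ge1-\delta$, which proves (ii). Assertions (i) and (iii) follow from Lemma 2.3(ii) and (iii).

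**Step 3. Condition (b).** Let step $j$ lie over $\Delta=\Delta_n^k$. Then $d_j=p\Delta-p'z_{k,n}$ with $p,p'\ge0$. Let $x$ be an endpoint of a later step of the same color.

If the later step lies over the same edge, then $x-w_j$ is also a nonnegative combination of the orthogonal vectors $\Delta$ and $-z_{k,n}$. Hence $\langle d_j,x\rangle=\langle d_j,x-w_j\rangle\ge0$.

Otherwise it lies over $\Delta^{k'}_{n'}$, where $n'\equiv n\pmod3$ and either $k'>k$, or $k'=k$ and $n'>n$. By (2.11), $\lambda_{k'}x=y+z$, where $y\in[y^{k'}_{n'},y^{k'}_{n'+1}]$ and $z$ is a nonnegative combination of the $z_{k',l}$ with $l\ge n'$. Both $y$ and $z$ are orthogonal to $z_{k,n}$. Lemma 2.3(i) gives $\langle\Delta,y\rangle\ge0$. Lemma 2.3(ii) and $\langle z_{k'},z_{k',l}\rangle>0$ give $\langle\Delta,z\rangle\ge0$. Thus $\langle d_j,x\rangle\ge0$.

**Step 4. Condition (d).** Suppose that $\langle d_l,x\rangle\ge0$ for $l\ge j$. Summing from step $j$ to the start of a later round $k$ gives

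$$\langle v_j,x\rangle\le\langle z_k,x\rangle+\|x\|\sum_{l\ge j}\|w_l-v_{l+1}\|.$$

Since $z_k\rightharpoonup0$, condition (d) follows by letting $k\to\infty$ and then $j\to\infty$. ∎

**Lemma 2.5.** *For every $\delta\in(0,1)$ there are a unit vector $e$ and a $4$-chain with defect at most $2\delta$, all of whose points $x$ satisfy $\langle x,e\rangle\ge(1-\delta)/2$.*

*Proof.* We work in $H\oplus H$, which is isometric to $H$. Take the chain of Lemma 2.4 and put $\bar v_k=v_{j_k}=w_{j_k-1}$. This point is an endpoint of steps of colors $2$ and $0$. So (a) and (b) give

$$\langle d_j,\bar v_k\rangle\ge0\quad\text{if }j<j_k\text{ and }c_j\in\{0,2\}. \tag{2.12}$$

Start at $(\bar v_1,\bar v_1)$, and for $k=1,2,\dots$ carry out two phases.

1. Perform the steps $j_k\le j<j_{k+1}$ in the first coordinate, with their original colors. The second coordinate rests at $\bar v_k$.
2. Perform the same steps in the second coordinate, with color $1$ renamed $3$. The first coordinate rests at $\bar v_{k+1}$.

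Condition (a) is inherited, and so is (b) for two steps in the same coordinate. Two steps of equal color in different coordinates have color $0$ or $2$, so (b) follows from (2.12). The defect is at most $2\delta$, and (d) follows by applying it in each coordinate.

Divide all points by $\sqrt2$, and put $e=(e_1,e_1)/\sqrt2$. One coordinate is always at rest, so Lemma 2.4(ii) and (iii) give the stated bound. ∎

## 3. Iterative algorithms

The setting of this section is as follows:

- $H$ is a real Hilbert space;
- $B_0,\dots,B_{m-1}$ are maximal monotone operators on $H$;
- $S_i=B_i^{-1}0$, and $\Omega=\bigcap_iS_i$ is nonempty;
- $\{r_n\}\subset(0,\infty)$ and $\{\beta_n\}\subset[0,1)$.

**Algorithm 3.1.** Choose $x_1\in H$ and a sequence $\{i_n\}$ that takes each value in $\{0,\dots,m-1\}$ infinitely often. Generate $\{x_n\}$ by (1.2).

**Theorem 3.2.** *Let $\dim H=\infty$, let $\{r_n\}$ and $\{\beta_n\}$ satisfy (2.1), and let $0<\delta<1/2$. There are three convex functions $f_0,f_1,f_2$ with $1$-Lipschitz gradients $B_i=\nabla f_i$ and $\Omega=\{0\}$, unit vectors $x_1$ and $e$, and an order $\{i_n\}$, for which Algorithm 3.1 gives*

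$$\liminf_{n\to\infty}\langle x_n,e\rangle\le\delta,\qquad\limsup_{n\to\infty}\langle x_n,e\rangle\ge1-\delta .$$

*The means $\frac1n\sum_{l=1}^nx_l$ satisfy the same inequalities. In particular, neither the iterates nor their means converge weakly.*

*Proof.* Apply Lemmas 2.4 and 2.2 with $\delta/3$ in place of $\delta$, and put $e=e_1$. The gradients (2.2) are $1$-Lipschitz, $x_1=z_1$, and $\|x_n-\xi_n\|\le2\delta/3$ for all $n$.

The sequence $\{\xi_n\}$ passes through every $z_k$, where $\langle z_k,e\rangle=0$. It also passes through every $v_{j_k}$, where $\langle v_{j_k},e\rangle\ge1-\delta/3$. This proves the assertion for the iterates. For the means, use Lemma 2.2(iii) and $w_j-v_{j+1}\to0$. ∎

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, there are four convex functions with $1$-Lipschitz gradients $B_0,\dots,B_3$ and $\Omega=\{0\}$, a point $x_1$ with $\|x_1\|\le1$, a unit vector $e$, and an order, for which Algorithm 3.1 gives*

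$$\langle x_n,e\rangle\ge\tfrac12-\delta\qquad\text{for all }n.$$

*Thus the closed convex hull of the orbit, and hence the set of its weak cluster points, contains no solution.*

*Proof.* Apply Lemmas 2.5 and 2.2 with $\delta/4$ in place of $\delta$. Then $\langle\xi_n,e\rangle\ge\frac12-\frac\delta8$ and $\|x_n-\xi_n\|\le\frac{3\delta}4$ for all $n$. ∎

We now show that fewer operators do not suffice. We treat projections at the same time.

**Proposition 3.4.** *Consider either Algorithm 3.1 with $\inf r_n>0$ and $\sup\beta_n<1$, and put $m_0=2$; or the projection method (1.3), in any order, for closed convex sets $S_i=K_i$ with intersection $\Omega\neq\emptyset$, and put $m_0=3$.*

- (i) *If $m\le m_0$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*
- (ii) *If $m=m_0+1$, then exactly one weak cluster point of $\{x_n\}$ lies in $\Omega$.*

*Proof.* By inserting steps with the zero operator, or with the set $H$, we may assume $m\ge m_0$. For projections we may also assume $i_{n+1}\ne i_n$, since repeating a projection has no effect.

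**Step 1. General facts.** Write $J_n$ for the resolvent or projection used at time $n$. For $q\in S_{i_n}$,

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-(1-\beta_n)\|x_n-J_nx_n\|^2. \tag{3.1}$$

So $\|x_n-q\|$ converges for every $q\in\Omega$. It follows that $\langle x_n,q-q'\rangle$ converges for $q,q'\in\Omega$, and hence at most one weak cluster point lies in $\Omega$.

Moreover, $x_n-J_nx_n\to0$ and $x_{n+1}-x_n\to0$. Therefore, if $x_{n_k}\rightharpoonup q$ and $i_{n_k+l}=i$ for fixed $l$ and $i$, then $q\in S_i$.

Translate so that $0\in\Omega$. Suppose that $n_k\to\infty$, $n_k\le n_k'$, $x_{n_k}\rightharpoonup q$ and $x_{n'_k}\rightharpoonup q'$, and that $q\in S_{i_n}$ for $n_k\le n<n_k'$. Then $\|x_{n_k'}-q\|\le\|x_{n_k}-q\|$ by (3.1). Since $\|x_n\|$ converges, we obtain $\langle q',q\rangle\ge\|q\|^2$, that is,

$$\|q'\|^2\ge\|q\|^2+\|q'-q\|^2. \tag{3.2}$$

Call $n$ *rich* if $i_n,\dots,i_{n+m_0-1}$ are distinct. Any $m_0-1$ consecutive indices are distinct, and only those indices are used until the next rich time. Hence there are infinitely many rich times.

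**Step 2. The case $m=m_0$.** Along the rich times every weak cluster point lies in $\Omega$. So $x_n$ converges weakly along these times to a point of $\Omega$, which we take as the origin.

Let $x_{n_k}\rightharpoonup q$. After passing to a subsequence, the set $\{i_{n_k},\dots,i_{n_k+m_0-2}\}$ is constant, and $q\in S_i$ for each $i$ in it. Let $n_k'$ be the first rich time not less than $n_k$. Then (3.2) applies with $q'=0$ and gives $q=0$.

**Step 3. The case $m=m_0+1$.** Let $t_1$ be rich. Given a rich time $t_j$, put $I_j=\{i_{t_j},\dots,i_{t_j+m_0-1}\}$. Let $t_{j+1}$ be the least $n>t_j$ with $i_{n+m_0-1}\notin I_j$. Then $t_{j+1}$ is rich, $I_j\cup I_{j+1}$ contains all $m$ indices, and only indices in $I_j$ are used from $t_j$ to $t_{j+1}$.

By a diagonal argument, choose $j_k\to\infty$ such that, for each $l\ge0$, the points $x_{t_{j_k+l}}$ converge weakly to some $q_l$ and the sets $I_{j_k+l}$ are eventually constant. By (3.2),

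$$\|q_{l+1}\|^2\ge\|q_l\|^2+\|q_{l+1}-q_l\|^2.$$

Since $\{q_l\}$ is bounded, $q_{l+1}-q_l\to0$. Each $S_i$ contains $q_l$ or $q_{l+1}$ for every $l$. Hence any weak cluster point $q$ of $\{q_l\}$ lies in $\Omega$. The weak topology is metrizable on bounded subsets of the closed span of $\{x_n\}$, so $q$ is also a weak cluster point of $\{x_n\}$. ∎

In the setting of [12], Theorem 3.2 takes the following form.

**Corollary 3.5.** *Let $C=H$ be infinite-dimensional, and let $\inf r_n>0$ and $\sup\beta_n<1$. There are $1$-Lipschitz monotone mappings $A$ and $B$ and a nonexpansive mapping $T$ on $H$, with*

$$Fix(T)\cap VI(C,A)\cap B^{-1}0=\{0\},$$

*having the following property. For a suitable $x_1$ and a suitable choice of $U_n\in\{A_{r_n},J^B_{r_n},T_{r_n}\}$, in which each of the three occurs infinitely often, the iteration $x_{n+1}=\beta_nx_n+(1-\beta_n)U_nx_n$ does not converge weakly.*

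*Proof.* Take $A=B_0$, $B=B_1$ and $T=I-B_2$ in Theorem 3.2. By (2.2), $T$ is a countable convex combination of the identity and metric projections, so it is nonexpansive. For $C=H$ we have $VI(C,A)=A^{-1}0$, $A_r=(I+rA)^{-1}$ and $T_r=(I+r(I-T))^{-1}$. ∎

**Remark 3.6.**

1. Condition (2.1) cannot be dropped from Theorem 3.2. If the $B_i$ are $1$-Lipschitz and vanish at $0$, then $\|x_{n+1}-x_n\|\le(1-\beta_n)\min\{1,r_n\}\|x_1\|$. So the orbit has finite length when (2.1) fails.
2. For one operator and $\beta_n\equiv0$, Brézis and Lions [7] proved weak convergence when $\sum r_n^2=\infty$. By Theorem 3.2, no strengthening of that condition gives a corresponding theorem for three operators in arbitrary order.
3. The number three enters the construction through (2.8). Three vectors can sum to zero while any two of them lie in a common open half-plane. Two vectors with sum zero never lie in one.

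## 4. Applications

We first turn to the convex feasibility problem. We pass from resolvents to projections through epigraphs. Related links between proximal iterations and alternating projections appear in [4, 15].

**Theorem 4.1.** *Let $H$ be an infinite-dimensional real Hilbert space.*

- (i) *There are four closed convex sets with intersection $\{0\}$, one of them a hyperplane, a starting point and an order, for which (1.3) does not converge weakly.*
- (ii) *There are five closed convex sets with intersection $\{0\}$, one of them a hyperplane, a starting point and an order, for which $0$ is not in the closed convex hull of the orbit of (1.3).*

*In neither statement can the number of sets be lowered.*

*Proof.* We work in $H\times\mathbb R$, which is isometric to $H$. Take the functions $f_i$ of Theorem 3.2 or Theorem 3.3, with $r_n\equiv1$, $\beta_n\equiv0$ and $\delta=1/4$.

By (2.2), $F_i=(2f_i)^{1/2}$ is the $\ell^2$-norm of a sequence of nonnegative convex functions. So it is convex, and it is continuous. Put

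$$K_i=\{(x,t):F_i(x)\le t\},\qquad K=H\times\{0\}.$$

The only point common to $K$ and all the $K_i$ is $(0,0)$.

The projection of $(x,0)$ onto $K_i$ is $(y,F_i(y))$, where $y$ minimizes $\|y-x\|^2+2f_i(y)$. Thus $y=J_1^{B_i}x$, and

$$P_KP_{K_i}(x,0)=(J_1^{B_i}x,0).$$

Start at $(x_1,0)$ and project in the order $K_{i_1},K,K_{i_2},K,\dots$. The first coordinates of the resulting points are $x_1,x_2,x_2,x_3,x_3,\dots$. Assertions (i) and (ii) follow by taking inner products with $(e,0)$. The last assertion follows from Proposition 3.4. ∎

If every index occurs in every window of some fixed length, Step 1 of the proof of Proposition 3.4 gives weak convergence for any $m$. The next result shows that the windows cannot be allowed to grow, however slowly, when the resolvent parameters are only bounded below.

**Theorem 4.2.** *Let $\dim H=\infty$, and let $\{\ell_n\}$ be positive integers with $\ell_n\to\infty$. There are three $1$-Lipschitz gradients of convex functions with $\Omega=\{0\}$, parameters $r_n\ge1$, a starting point and an order such that:*

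- (i) *$\{i_n,\dots,i_{n+\ell_n-1}\}=\{0,1,2\}$ for all large $n$;*
- (ii) *Algorithm 3.1 with $\beta_n\equiv0$ does not converge weakly.*

*Proof.* Take the chain of Lemma 2.4 with $\delta=1/10$. Before round $k$, insert at least three idle steps $(z_k,z_k,c)$, with colors $c=0,1,2,0,1,2,\dots$. By Lemma 2.4(i), the result is a $3$-chain with the same defect.

Let round $k$ have $E_k$ steps. Insert so many idle steps that the index $s_k$ of its first step satisfies $\ell_n>E_k+4$ for all $n\ge s_k-2$. A window that misses a color contains no three consecutive idle steps. So either it has length at most $2$, or it meets exactly one round $k$. In the second case it starts at or after $s_k-2$ and has length at most $E_k+4$. Hence $i_n=c_n$ satisfies (i).

Now repeat the proof of Lemma 2.2(i) and (ii) with $\beta_n\equiv0$ and $n_j=j$. Instead of choosing a long block, choose $r_j\ge1$ after $\varepsilon_j$ so that $(1+r_j\varepsilon_j)^{-1}\le\delta2^{-j-1}$. Then choose $\varepsilon_{j+1}$ as in (2.4). The same estimates give $\|x_j-v_j\|\le1/5$ for all $j$. Therefore $\langle x_j,e_1\rangle$ is at most $1/5$ infinitely often and at least $7/10$ infinitely often. ∎

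**Remark 4.3.** The bifunctions $\Theta_i(x,y)=f_i(y)-f_i(x)$ satisfy conditions (A1)–(A4) of [12]. Their equilibrium points are the zeros of $\nabla f_i$, and their resolvents are $(I+r\nabla f_i)^{-1}$. Hence Theorems 3.2, 3.3 and 4.2 also give counterexamples for systems of equilibrium problems.

## References

[1] I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965), 239–244.

[2] H. H. Bauschke, A norm convergence result on random products of relaxed projections in Hilbert space, Trans. Amer. Math. Soc. 347 (1995), 1365–1373.

[3] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] H. H. Bauschke, E. Matoušková, S. Reich, Projection and proximal point methods: convergence results and counterexamples, Nonlinear Anal. 56 (2004), 715–738.

[5] H. H. Bauschke, T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

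[6] P. A. Borodin, E. Kopecká, Weak limits of consecutive projections and of greedy steps, Proc. Steklov Inst. Math. 319 (2022), 56–63.

[7] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978), 329–345.

[8] L. M. Bregman, The method of successive projection for finding a common point of convex sets, Soviet Math. Dokl. 6 (1965), 688–692.

[9] R. E. Bruck, Random products of contractions in metric and Banach spaces, J. Math. Anal. Appl. 88 (1982), 319–332.

[10] J. M. Dye, S. Reich, Unrestricted iterations of nonexpansive mappings in Hilbert space, Nonlinear Anal. 18 (1992), 199–207.

[11] H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.

[12] J. S. Jung, Strong convergence theorems for maximal monotone operators and continuous pseudocontractive mappings, J. Nonlinear Sci. Appl. 9 (2016), 4409–4426.

[13] E. Kopecká, V. Müller, A product of three projections, Studia Math. 223 (2014), 175–186.

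[14] E. Kopecká, A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017), 271–286.

[15] E. Matoušková, S. Reich, The Hundal example revisited, J. Nonlinear Convex Anal. 4 (2003), 411–427.

[16] A. Paszkiewicz, The Amemiya–Ando conjecture falls, arXiv:1203.3354 (2012).
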